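# Switching Off Links under All-to-All Traffic: the Worst-Case Overprovisioning Factor Is $(\log\log n)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with spare capacity can save energy by switching off links. Experiments with all-to-all traffic suggest that twice the necessary capacity is enough to switch off about a third of them. We ask what can be guaranteed on an arbitrary topology. We consider undirected networks with $n$ routers, equal link capacities and splittable routing. We first prove that no constant factor is enough: for every fixed $\gamma>0$, some networks with all-to-all traffic need an overprovisioning factor of $\Omega(\log\log n/\log\log\log n)$ before a fraction $\gamma$ of their links can be switched off. Then, we prove that on every network a factor of $O((\log\log n)^5\,\varepsilon^{-1}\log\varepsilon^{-1})$ is enough to switch off all but a fraction $\varepsilon$ of the links in excess of a spanning tree. This holds for all-to-all traffic and for every gravity traffic matrix. It improves exponentially on the factor $\log n$ given by cut sparsification, which is optimal for arbitrary demands. The results are existential.

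## 1 Introduction

The power drawn by a router depends much more on its active interfaces than on the traffic they carry. Giroire, Mazauric and Moulierac (2014) therefore studied how many links can be switched off while all demands are still routed. They measured the savings against the *overprovisioning factor*, which is the link capacity divided by the smallest capacity that suffices in the full network. On ten backbone topologies with all-to-all traffic, a factor of 2 allowed between 30% and 59% of the links to be switched off.

Is this a property of those topologies, or of all-to-all traffic itself? For arbitrary demands no such law holds. If every link of a graph of large girth has its own demand, every missing link forces a long detour. All-to-all traffic is far more flexible, because it can be relayed through any routers and concentrated in a small part of the network.

A spanning tree must stay on, so we count the $r=m-n+1$ *redundant* links of a network with $n$ routers and $m$ links. Capacities are equal and demands may be split. Our results are as follows.

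- *No constant overprovisioning factor is enough.* There are networks with all-to-all traffic in which most links are redundant, but switching off 1% of the links requires a factor $\Omega(\log\log n/\log\log\log n)$ (Theorem 3.1).

- *A factor $O((\log\log n)^5)$ is always enough* to switch off 99% of the redundant links, for all-to-all traffic and for every gravity demand (Theorem 6.1).

- For these demands, *every network is nearly energy proportional*. Keeping only $\varepsilon r$ redundant links costs a factor $O((\log\log n)^5\varepsilon^{-1}\log\varepsilon^{-1})$. A factor $\Omega(1/\varepsilon)$ is already necessary in large complete graphs.

### 1.1 Related Work

**Specific topologies.** Giroire, Mazauric and Moulierac (2014) bound the all-to-all load of trees and of subgraphs of grids and complete graphs. Giroire, Pérennes and Tahiri (2015a, 2015b) study the trade-off between edges and load further, for grids and for freely designed graphs. Energy proportionality as a design goal for networks is discussed by Abts et al. (2010).

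**General networks.** Cut sparsifiers combined with the flow-cut gap preserve all demands up to a factor $O(\log n)$; see for example (Kelner et al., 2014). Lemma 2.3 puts this in our setting. To our knowledge it was the best general bound for all-to-all traffic, and no unbounded lower bound was known for that traffic. Bansal, Jambulapati and Saranurak (2026) avoid most of the flow-cut gap for gravity demands in a different problem, expander decomposition.

**Approximation algorithms.** Polylogarithmic approximations for energy-aware network design appear in (Andrews, Antonakopoulos, & Zhang, 2010) and (Krishnaswamy et al., 2014). Chimani and Ilsen (2025) treat a traffic-oblivious version. These works compare a solution with the best subgraph, whereas we ask how small the best subgraph is.

The paper proceeds as follows.

- Section 2 gives the model and the bound for arbitrary demands.
- Section 3 proves the lower bound.
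- Sections 4 and 5 prove two lemmas, on routing sampled walks and on spreading traffic.
- Section 6 combines them into the upper bound, and Section 7 concludes.

## 2 Problem Modeling

A network is a connected undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, and $r=m-n+1$. The graphs in the two theorems are simple. Elsewhere we allow loops and parallel edges. Logarithms are in base 2, and $\omega=\log\log m$.

A demand $D$ assigns an amount $D_{uv}\ge0$ to each ordered pair. A routing splits $D_{uv}$ among walks from $u$ to $v$; the trivial walk serves the case $u=v$.

**Definition 2.1** *The load $\mathrm{load}_G(D)$ is the minimum, over all routings of $D$ in $G$, of the largest flow on an edge. A subgraph $H$ needs the overprovisioning factor $\mathrm{load}_H(D)/\mathrm{load}_G(D)$.*

**Definition 2.2** *A gravity demand has the form $D_{uv}=\mu(u)\mu(v)/\mu(V)$ for nonnegative vertex weights $\mu$. The all-to-all demand is the case $D_{uv}=1$.*

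For the all-to-all demand, randomized rounding turns a routing of load $x$ into a single-path routing of load $O(x+\log n)$ (Raghavan & Thompson, 1987). Our upper bound thus holds for single paths up to an additive $O(\log n)$. Our lower bound holds for single paths too, since its loads far exceed $\log n$.

### 2.1 Known Results

We use four known results. In a weighted graph, the *congestion* of a routing is the largest ratio of flow to weight on an edge.

- **(K1) Duality.** $\mathrm{load}_G(D)$ is the maximum of $\sum D_{uv}\,\mathrm{dist}(u,v)$ over nonnegative edge lengths of sum 1.

- **(K2) Flow-cut gap** (Linial, London, & Rabinovich, 1995; Aumann & Rabani, 1998). If a demand has $p$ endpoints and puts on each cut at most the weight of that cut, it can be routed with congestion $O(\log p)$.

- **(K3) Sparsifiers** (Batson, Spielman, & Srivastava, 2012). A weighted graph on $k$ vertices has a reweighted subgraph with $O(k)$ edges in which every cut has between 1 and 2 times its original weight.

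- **(K4) Decomposition trees** (Räcke, 2002; Harrelson, Hildrum, & Rao, 2003). A weighted graph on $k$ vertices has a laminar family of vertex sets, containing the singletons and of depth $O(\log k)$, with the following property. A demand that puts on each cut of the family at most its weight can be routed with congestion $O(\log^3k)$.

### 2.2 General Bounds

Fix a spanning tree $T$, and order the vertices by their first visit in a depth-first tour of $T$. Consider intervals of this order, each ending no later than the next begins. If each interval has at most $x$ units of demand between its own vertices, following the tour routes all these demands on $T$ with load $2x$. We call these routes *local moves*.

Given $1/m\le\varepsilon\le1$, list the $2m$ half-edges in the order of their vertices. Cut the list into runs of length $\lfloor1/\varepsilon\rfloor$, the last possibly shorter. We call these $O(\varepsilon m)$ runs *bundles*.

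**Lemma 2.3** *There is a subgraph $H_0\supseteq T$ with $O(\varepsilon m)$ further edges such that, for every $f:V\to\mathbb R$,*

$$\sum_{uv\in E(G)}|f(u)-f(v)|\le O(1/\varepsilon)\sum_{uv\in E(H_0)}|f(u)-f(v)|.\tag{1}$$

*Every demand $D$ with $p$ endpoints satisfies $\mathrm{load}_{H_0}(D)\le O(\varepsilon^{-1}\log p)\,\mathrm{load}_G(D)$.*

**Proof**

View the edges of $G$ as edges between bundles, apply (K3), and add the selected edges to $T$. Degrees are at most $1/\varepsilon$, so all weights and weighted degrees of the sparsifier are at most $2/\varepsilon$.

Take a cut of $G$ that contains $x$ edges of $H_0$. The tour crosses it at most $2x$ times, so it splits at most $2x$ bundles. Moving the split bundles to one side changes at most $2x/\varepsilon$ edges of the cut. The resulting cut has weight at most $(2x+x)\cdot2/\varepsilon$ in the sparsifier. So the original cut has $O(x/\varepsilon)$ edges in $G$. Integrating over the level sets of $f$ gives (1), and (K2) gives the second claim.

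□

The logarithm is necessary for arbitrary demands. Take a cubic graph of girth $\Omega(\log n)$ with one unit of demand per edge. Its load is 1. After $\gamma m$ edges are removed, the total flow is $\Omega(\gamma m\log n)$.

## 3 Impossibility of a Constant Factor

**Theorem 3.1** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. For all large $n$, there is a simple network $G$ with at most $n$ vertices and with $r\ge m/2$ such that, for the all-to-all demand $D$, every spanning subgraph $H$ with at most $(1-\gamma)m$ edges satisfies*

$$\mathrm{load}_H(D)\ge c_\gamma\frac{\log\log n}{\log\log\log n}\,\mathrm{load}_G(D).$$

The network is a union of long lines. Lines that meet have almost orthogonal directions, so a route makes progress only while it stays on one line. A large family of lines covers almost all edges. A small family cannot carry the traffic, because many of its members share an edge.

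The last property is inspired by the congestion lower bounds of Andrews, Chuzhoy et al. (2010), and straight lines in layered graphs were used by Hesse (2003). In those works the pairs to be connected are chosen freely. Here all pairs communicate, and we must also prevent the traffic from retreating into a small intact part of the network.

### 3.1 Construction

Put $\beta=\gamma/4$ and $\delta=2\ln(16/\beta)$. Let $c$ be an integer tending to infinity. Set $j=c^{5c}$, choose a prime $q\in[j^2,2j^2]$, and set

$$\tau=(q-1)/2,\qquad \ell=cqj,\qquad K=\ell^6.$$

**Directions.** A *direction* is a vector $w\in\{-\tau,\dots,\tau\}^K$. For $0\le t\le\tau$, let $p_t(w)$ be obtained by truncating each coordinate of $w$ to $[-t,t]$. The *steps* of $w$ are the vectors $p_{t+1}(w)-p_t(w)\in\{-1,0,1\}^K$.

Let $k$ be the largest integer with $q^k\le(q/2)^K$, and let $\Gamma=\mathbb F_q^k$.

**Lemma 3.2** *There is a surjective linear map $\varphi:\mathbb F_q^K\to\Gamma$ with the following property. Let $U\subseteq\Gamma$, and let $x\in\Gamma$ and the direction $w$ be independent and uniform. For $t\ne t'$, the events $x+\varphi(p_t(w))\in U$ and $x+\varphi(p_{t'}(w))\in U$ have covariance at most $e^{-q}$.*

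**Proof**

Choose a uniform $k\times K$ matrix, as in the Gilbert–Varshamov bound. The probability that some nontrivial combination of its rows has fewer than $q^4$ nonzero entries is at most $q^{k-K}(Kq)^{q^4}<1$. Fix a matrix $\varphi$ with no such combination. It is surjective.

Let $t<t'$. The coordinates of $p_{t'}(w)-p_t(w)$ are independent, and each takes both values 0 and 1 with probability at least $1/q$. Each nontrivial Fourier coefficient of a coordinate modulo $q$ therefore has modulus at most $1-(2-2\cos(\pi/q))/q\le1-q^{-3}$. So each nontrivial Fourier coefficient of the image under $\varphi$ has modulus at most $(1-q^{-3})^{q^4}\le e^{-q}$. Parseval's identity gives the claim.

□

**The gadget.** Take $c^3$ *lines* for each direction. Each line consists of $\tau+1$ *segments*, numbered from 0 to $\tau$. There are $N=c^3(\tau+1)q^K$ segments.

We choose random partitions $\Pi_0,\pi_1,\Pi_1,\dots,\pi_j,\Pi_j$ of the segments. The partition $\Pi_0$ is uniform with classes of size $c^3$. To obtain $\pi_i$, split each class of $\Pi_{i-1}$ uniformly into classes of size $c$. To obtain $\Pi_i$, merge the classes of $\pi_i$ uniformly in groups of $c^2$.

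The classes of $\Pi_i$ are the vertices in layer $i$ of the *gadget*. Each class of $\pi_i$ is an edge, joining the classes of $\Pi_{i-1}$ and $\Pi_i$ that contain it. Thus each segment is a path from layer 0 to layer $j$, and each edge lies on $c$ segments.

The *base graph* is the gadget together with *connectors*. For each line and each $t<\tau$, a connector joins the end of segment $t$ to the start of segment $t+1$. It is labeled by the step $p_{t+1}(w)-p_t(w)$, where $w$ is the direction of the line.

A base vertex is *regular* if its ball of radius $2\ell$ induces a tree, and any two connectors of different lines in this ball have labels with inner product at most $K/\ell^2$ in absolute value.

**Lemma 3.3** *The partitions can be chosen so that:*

> *a) every set of at least $\delta N/c$ segments covers more than a fraction $1-\beta$ of the gadget edges;*
>
> *b) every set of at least $2N/c^2$ segments contains all $c$ segments of some edge;*
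>
> *c) all but a fraction $\ell^{-2}$ of the base vertices are regular, and no three base edges are parallel.*

**Proof**

Fix a set $A$ of segments and $i\ge2$, and condition on the partitions up to $\pi_{i-1}$. Then $\pi_i$ is determined by a random ordering of the classes of $\pi_{i-1}$ and a random ordering within each new vertex. A transposition changes at most $2c$ classes of $\pi_i$. Consider the fraction of classes of $\pi_i$ that are disjoint from $A$, or the fraction contained in $A$. By Azuma's inequality, it deviates from its mean by $x$ in a given direction with probability at most $\exp(-x^2N/(16c^4))$.

**a)** Let $|A|\ge\delta N/c$. By Chernoff's bound, $A$ has density below $\delta/(2c)$ in a new vertex with probability at most $e^{-\delta c/8}$. So the expected fraction of classes of $\pi_i$ that miss $A$ is at most $e^{-\delta c/8}+e^{-\delta/2}\le\beta/8$. The probability that this fraction exceeds $\beta/4$ for at least $\beta j/4$ values of $i\ge2$ is at most $2^j\exp(-\beta^3jN/(4096c^4))\le4^{-N}$. Otherwise the overall fraction is at most $\beta/2+1/j<\beta$. A union bound over $A$ concludes.

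**b)** Let $|A|\ge2N/c^2$. A vertex contains on average at least $2c$ segments of $A$. By convexity, the expected fraction of classes of $\pi_i$ inside $A$ is at least $\binom{2c}{c}/\binom{c^3}{c}\ge c^{-2c}$. There is no such class in any layer with probability at most $\exp(-(j-1)c^{-4c-4}N/16)\le4^{-N}$. Again we take a union bound.

**c)** The gadget has the following equivalent description, since both procedures are uniform on the admissible sequences of partitions. Join consecutive layers by random matchings of half-edges. Give each edge $c$ places, and match incoming to outgoing places at random at each inner vertex. Finally, assign the segment names to the $N$ resulting paths at random.

Explore the ball around a given vertex, revealing in full every line that is met. This reveals $c^{O(\ell)}$ objects. Each choice of a partner half-edge, of a name for a path, or of a path for a name is uniform among $\Omega(N/c)$ possibilities. Hence, except with probability $c^{O(\ell)}/N$, no choice returns to a vertex already seen, and the directions of the revealed lines can be coupled with independent uniform directions. In this case the ball is a tree.

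The inner product of two steps of independent directions is a sum of $K$ independent symmetric variables in $[-1,1]$. It exceeds $K/\ell^2$ in absolute value with probability at most $2e^{-\ell^2/2}$. As $N\ge2^K$, a vertex is irregular with probability $o(\ell^{-2})$, and Markov's inequality applies. Finally, the expected number of triples of parallel edges is $jc^{O(1)}/N=o(1)$.

□

**The network.** Take one copy of the gadget and one *hub* vertex for each $x\in\Gamma$. A connector with label $z$ now joins copy $x$ to copy $x+\varphi(z)$, for every $x$. A line of direction $w$ lifts to $|\Gamma|$ lines, and the lift that starts in copy $x$ has its segment $t$ in copy $x+\varphi(p_t(w))$. There are $L=|\Gamma|N/(\tau+1)$ lifted lines.

Join each end of each lifted line to the hub of its copy by a new *access path* of $qj/c^2$ edges. The *position* of a vertex is the element of $\Gamma$ that indexes its copy or its hub. This defines $G$. From now on $n$ is its number of vertices.

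There are $m_0=L(\tau+1)j/c$ gadget edges. Both $n$ and the number of other edges are $O(m_0/c)$.

### 3.2 Proof of Theorem 3.1

Put $u=cn^2/L$.

*Load of the full network.* Each vertex other than a hub splits its traffic equally among the lifted lines through it, where lines are extended by their access paths. The traffic follows each line to or from its first hub. Every line gets the same amount, at most $2n^2/L$. By translation symmetry, the remaining demand between hubs is uniform. Since $\varphi(w)$ is uniform in $\Gamma$, all ordered pairs of hubs are joined by equally many lines, so each line gets a further $n^2/L$. Hence $\mathrm{load}_G(D)\le3u$.

Now let $H$ have at most $(1-\gamma)m$ edges, and take a routing in $H$ on simple paths with load $\alpha u$. We show that $\alpha=\Omega_\gamma(c)$. We may assume $\alpha\le c/100$.

A path *follows* a lifted segment if it contains, as a subpath, the segment together with its two connectors. Cut each lifted line into *windows* of $c^2$ consecutive segments, ignoring the remainder. Let $\Sigma$ be the sum, over all windows, of the flow that follows all segments of the window.

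*Lower bound on $\Sigma$.* The *displacement* of a path is the signed sum of the labels of its connectors. Its image under $\varphi$ is the difference between the positions of its ends. We exclude three kinds of paths.

- Paths longer than $\ell$ carry at most $\alpha um/\ell\le n^2/50$ units.
- Paths meeting a lift of an irregular vertex carry $o(n^2)$ units, since these vertices have at most $2|\Gamma|(j+1)N/\ell^2$ incident edges.
- Paths whose displacement has norm at most $q\sqrt K/20$ carry $o(n^2)$ units. Indeed, by volume there are at most $(\sqrt{2\pi e}\,(q/20+1/2))^K\le(q/4)^K=o(|\Gamma|)$ such integer vectors, and the position difference of a random pair is uniform.

At least $n^2/2$ units remain. Take one of their paths and delete its hubs and access paths. At most $c^3+1$ portions are left. Each portion projects to a non-backtracking walk in a ball that is a tree. This ball contains every base line that the walk meets, so the walk meets each line in a single subpath.

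Let $a_1,a_2,\dots$ be the numbers of connectors that a portion takes from the different lines. By regularity, the lines with $a_i<4c^2$ together contribute a vector of squared norm at most $K(4c^2\ell+1)$. So the displacement of the portion has norm at most

$$\sqrt K\Big(\sum_{a_i\ge4c^2}a_i+\sqrt{4c^2\ell+1}\Big).$$

We have $(c^3+1)\sqrt{4c^2\ell+1}=o(q)$. Over the whole path, the numbers $a_i\ge4c^2$ therefore add up to at least $q/40$. Each of them yields at least $a_i/(4c^2)$ windows. Hence

$$\Sigma\ge\frac{n^2q}{320c^2}.\tag{2}$$

*Upper bound on $\Sigma$.* The graph $H$ misses at least $\gamma m_0/2$ gadget edges. Call a copy *damaged* if it misses at least a fraction $\beta$ of its edges. At least a fraction $\beta$ of the copies are damaged.

In a damaged copy, fewer than $\delta N/c$ segments survive, by Lemma 3.3 a). By Lemma 3.3 b), we can repeatedly remove from them $c$ segments that share an edge, until fewer than $2N/c^2$ are left. A simple path follows at most one segment through a given edge. So each removed batch, and each segment left, is followed by at most $\alpha u$ units. Summed over the segments of the copy, this gives at most $(\delta+2)\alpha uN/c^2$.

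Call a window *exceptional* if fewer than $\beta c^2/2$ of its segments lie in damaged copies. For a given window of a random lifted line, the number of such segments has mean at least $\beta c^2$, and variance at most $c^2$ by Lemma 3.2. By Chebyshev's inequality, at most a fraction $4/(\beta^2c^2)$ of the windows are exceptional. There are at most $|\Gamma|N/c^2$ windows, and each is followed by at most $\alpha u$ units. Charging the other windows to their segments in damaged copies, we get

$$\Sigma\le\frac{\alpha u|\Gamma|N}{c^4}\Big(\frac4{\beta^2}+\frac{2(\delta+2)}\beta\Big)=O_\gamma\Big(\frac{\alpha n^2q}{c^3}\Big).$$

With (2), this gives $\alpha=\Omega_\gamma(c)$.

*Size.* We have $\log n\le c^{O(c)}$. Given a bound $n$ on the number of vertices, we can therefore take $c=\Omega(\log\log n/\log\log\log n)$. Deleting one edge from each parallel pair makes $G$ simple and at most doubles its load. The bound on its subgraphs remains valid, and $m/n\to\infty$.

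□

## 4 Routing Sampled Walks on Few Links

We now turn to the upper bound. A random sample of the walks of a routing uses few edges, but it may overload some of them by an almost logarithmic factor. The next lemma repairs this. We use the tree $T$ and the bundles of Section 2.2.

**Lemma 4.1** *Let $m$ be large and $1/m\le\varepsilon\le1$. Consider $M$ independent trials, each producing a walk in $G$ or nothing, such that every edge is traversed at most $\varepsilon$ times in expectation. One can discard some walks and choose a subgraph $H\supseteq T$ so that:*

> *a) the expected number of discarded walks is at most $M/\log m$;*
>
> *b) the expected number of edges of $H$ outside $T$ is $O(\varepsilon m)$;*
>
> *c) in every outcome, $H$ routes one unit between the ends of each remaining walk with load $O(\omega^3)$.*

Overloaded places are rare, and we bypass them through a sparsifier. The bypasses must put very little demand on every cut. For small cuts, we ensure this by a contraction in the style of Chuzhoy (2012). For large cuts, we prevent any walk from running along the cut for long.

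**Proof**

Set
$$\Lambda=\lceil\log^2m\rceil,\quad b=\Lambda^5,\quad\Theta=\Lambda^{18},\quad w=\Lambda^{25},\quad K=\lceil\log w\rceil=O(\omega).$$
Walks with no edge need no routing and are ignored.

*Step 1: an auxiliary graph.* Perform each trial by drawing $\Lambda$ independent *candidates* and then choosing one of them uniformly. Write each candidate as the sequence of bundles of its half-edges, and erase loops. By Chernoff's bound, with probability at least $1-1/m$ every bundle is met by at most $2\Lambda$ candidates. Otherwise we discard all walks. Fix the candidates and give each the weight $1/\Lambda$.

Join consecutive bundles by edges of weight 1, forming a path called the *spine*. Cut the spine into intervals in which the ends of candidates have total weight $O(1)$, and at least 1 except in the last interval. The first bundle of each interval is a *terminal*. There are at most $2M+1$ terminals. Extend both ends of each candidate along the spine to their terminals, and erase loops again.

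Let $Y$ consist of the spine and of one edge of weight $1/\Lambda$ for each step of each candidate. Its weighted degrees are $O(1)$. We write $y(A,B)$ for the weight between $A$ and $B$, and $y(\partial A)$ for the weight leaving $A$.

Each edge of $Y$ is realized in $G$ by one edge, by a shared vertex, or by the tour. Suppose a routing in a subgraph of $Y$ has at most $x$ units at each bundle. Local moves turn it into a routing of load $O(x)$, which uses $T$ and at most one edge of $G$ per edge of that subgraph. So it suffices to work in $Y$.

*Step 2: pieces and ports.* Put $\alpha=1/(6\log w)$. A set $C$ of bundles is *linked* if every partition $C=A\cup B$ satisfies
$$y(A,B)\ge\alpha\min\{y(A,\overline C),\,y(B,\overline C)\}.$$
Partition the bundles into *pieces*, where each terminal is a piece by itself and every other piece is linked and has $y(\partial C)\le w$. Singletons give one such partition. Choose one that minimizes $\sum y(\partial C)$.

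We claim that a union $S$ of pieces with no terminal and with $y(\partial S)\le w$ satisfies
$$\sum_{C\subseteq S}y(\partial C)\le2y(\partial S).\tag{3}$$
Indeed, split $S$ repeatedly along violating partitions until all parts are linked. A set of boundary $z$ is replaced by sets of boundary at most $(1+\alpha)a$ and $z-(1-\alpha)a$, for some $a\le z/2$. Since $(2/3)^{6\alpha}(1+\alpha)\le1-\alpha$, the sum of the $(1+6\alpha)$-th powers of the boundaries does not increase. All boundaries stay between 1 and $w$. So their final sum is at most $y(\partial S)w^{6\alpha}=2y(\partial S)$, and minimality gives (3).

Every maximal spine interval within a piece has a spine edge that leaves the piece. We can thus cut each piece into spine intervals, called *ports*, each with weight between 1 and $O(1)$ leaving the piece. We represent a port by its first bundle and use the spine to move inside it.

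Let $C=A\cup B$ be a piece with $y(A,\overline C)\le y(B,\overline C)$. At most $y(A,\overline C)+y(A,B)\le(1+1/\alpha)y(A,B)$ ports meet $A$. The piece has at most $w$ ports. So (K2) gives the following property.

> (P) A demand between the ports of a piece $C$, with at most $x$ units at each port, can be routed with congestion $O(x\log^2w)$ in $Y[C]$, and also in a sparsifier of $Y[C]$.

Erase loops from the sequence of pieces of each candidate, and record the ports where it enters and leaves each piece. It becomes a sequence of distinct ports, its *stops*. Consecutive stops lie in one piece or are joined by an edge of the candidate. Each port is a stop of $O(\Lambda)$ candidates.

We keep the spine, the edges of the chosen candidates, a sparsifier of $Y$, and a sparsifier of each $Y[C]$. This proves b).

*Step 3: small demands.* Contract the pieces and let $\mathcal L$ be the family given by (K4), without the full set. Call a demand between ports *small* if it has at most $\Lambda^{-3}$ units at each port and at most $\Lambda^{-3}y(\partial S)$ units across each $S\in\mathcal L$.

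By (K4) and (P), a small demand has congestion $O(\Lambda^{-3}\log^3m\log^2w)$ in $Y$. By (K2), it then has congestion $O(1)$ in the sparsifier of $Y$.

*Step 4: witnesses.* Call $S\in\mathcal L$ *thin* if $y(\partial S)\le w$, and *thick* otherwise. An *$S$-stop* is a candidate together with one of its stops, where the stop lies on a subpath of at most $b$ steps that crosses the cut of $S$. A port is *near $S$* if it occurs in an $S$-stop. There are at most $2b\Lambda y(\partial S)$ $S$-stops. Each port is near at most $b\Lambda^2$ sets, because $\mathcal L$ has depth $O(\log m)$.

Now choose one candidate for each trial. A *witness for $S$* is an $S$-stop of a chosen candidate, called its owner, together with $K$ other chosen candidates that stop at the same port. The expected number of witnesses for $S$ is at most
$$2b\,y(\partial S)\cdot O(1)^K/K!\le y(\partial S)/w^2.$$

Discard the owners of all witnesses for thin sets that contain a terminal. There are at most $(2M+1)\Lambda$ such sets. Also discard a candidate if one of its two terminals is a stop of $K$ other chosen candidates. In expectation we discard $O(M\Lambda/w)$ walks. The extensions of Step 1 now put $O(K)$ units on each bundle.

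Witnesses with no common candidate involve different trials. So $t$ of them occur for $S$ with probability at most $(y(\partial S)/w^2)^t/t!$, which is the disjointness bound of Erdős and Tetali (1990). With probability at least $1-1/m$, no thick $S$ therefore has more than $\Lambda y(\partial S)/w$ disjoint witnesses. Otherwise we discard all walks. This proves a).

For each thick $S$, take a maximal disjoint family of witnesses. Its candidates form a set $X_S$ that meets every witness for $S$, and $|X_S|\le(K+1)\Lambda y(\partial S)/w$.

*Step 5: jumps and blocks.* The sample is now fixed. We define a random routing of it, and we will take the average.

For each remaining candidate and each thick $S$, choose $i_S$ and $i'_S$ independently and uniformly in $\{1,\dots,\Theta\}$. Traverse the candidate. On visiting a port near $S$ for the $i_S$-th time, *jump* to the $i'_S$-th last stop near $S$, provided it exists and lies ahead. If several jumps are triggered together, take the longest. Skipped stops are not visited, and a landing stop is visited. Each candidate then visits at most $2\Theta$ ports near any thick $S$.

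Cut the stretches between jumps at the stops whose index is congruent to a uniform random offset modulo $b$. This gives *blocks* of between 1 and $b$ steps. A port is *overloaded* if more than $K$ candidates visit it. A block is *bad* if it contains an overloaded port.

The other blocks are routed on their own edges and, inside the pieces, by (P). This puts $O(K\log^2w)=O(\omega^3)$ units on each bundle. Each jump and each bad block is replaced by a unit demand between its ends. It remains to show that the expectation of this demand is small.

*Step 6: the jumps.* A given stop starts the jump for $S$ with probability at most $1/\Theta$. Indeed, once the other choices are fixed, different values of $i_S$ trigger it at different stops. The same bound holds for the landing stop. So the expected number of jump ends at a port is $O(b\Lambda^3/\Theta)$.

If $S'\in\mathcal L$ separates the ends of a jump for $S$, then one of these ends is near $S'$. Otherwise each end lies on a subpath that crosses the cut of $S$ but not that of $S'$. Both sides of $S'$ would then meet both sides of $S$, contradicting laminarity. So the jumps put
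$$O(b^2\Lambda^4/\Theta)\,y(\partial S')=O(\Lambda^{-4})\,y(\partial S')$$
units across $S'$ in expectation.

*Step 7: the bad blocks.* Suppose $S$ separates the ends of a bad block. An overloaded port of the block is then near $S$, and the candidates visiting it give a witness for $S$, owned by the candidate of the block. There are three cases.

- *$S$ is thin and contains a terminal.* The owner was discarded, so there is no such block. In particular, no bad block ends at a terminal.
- *$S$ is thin and contains no terminal.* At a port other than a terminal, blocks end only because of an offset or a jump. This gives $O(\Lambda/b+b\Lambda^3/\Theta)=O(\Lambda^{-4})$ ends in expectation. By (3), $S$ has at most $2y(\partial S)$ ports.
- *$S$ is thick.* Some candidate of $X_S$ visits the overloaded port. There are at most $2\Theta|X_S|$ such ports near $S$, and each lies on $O(\Lambda)$ blocks. This gives $O(K\Lambda^2\Theta/w)\,y(\partial S)$ blocks.

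In total, the expected demand is $O(\Lambda^{-4})$ at each port and $O(\Lambda^{-4})y(\partial S)$ across each $S\in\mathcal L$. It is small, which proves c).

□

## 5 Spreading the Traffic

In this section and the next, $G$ has $F$ distinguished vertices, called *sources*. The *source demand* is $1/F$ for each ordered pair of sources, and we assume that its load is at most an absolute constant. Put $L=\lfloor\frac12\log F\rfloor$ and $N=FL$.

A route gains $\log F$ bits of entropy between its source and its destination. The next lemma cuts the routes so that $\Omega(h)$ bits cost only a fraction $h/L$ of the load. It is essential that one measure $\nu$ serves for all $h$.

**Lemma 5.1** *If $L\ge4$, there is a measure $\nu$ on $V$, of total mass $N$, such that:*

> *a) the sources can send one unit each, so that every $v$ receives $\nu(v)/L$, with load $O(1)$;*
>
> *b) for each integer $4\le h\le L$, there is a demand $q_h$ of load $O(h)$ and of total at least $(1-26\cdot2^{-h/4})N$, whose row and column sums are at most $\nu$, with*
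> $$q_h(u,v)\le2^{-h/4}\nu(u)\nu(v)\quad\text{for all }u,v.$$

**Proof**

Fix a routing of the source demand on paths, with load $O(1)$. For each source $s$, it gives a random path $X_0=s,X_1,\dots$ that ends at a uniform source. Put $X_{-1}=s$.

*Stopping times.* Take a number $\xi\in[0,1]$ for each path, each non-final position on it, and each level $a\in\{1,\dots,2L\}$. These numbers define times $0=\tau_0\le\tau_1\le\dots\le\tau_{2L}$. Level $a$ starts at $\tau_{a-1}$. At each position it stops with the corresponding probability $\xi$, and otherwise it advances. It always stops at the final position. We call $X_{\tau_a}$ the *head* and $X_{\tau_a-1}$ the *tail* of level $a$.

Let $p_{s,a}$ be the law of the head, given $s$. Let $\theta$ be the sum of the laws of the heads and tails over all $s$ and $a$, plus one unit at each source. In the order of the tour, define
$$z(v)=\sum_{u<v}\theta(u)+\frac{\theta(v)}2,\qquad c_{s,a}(v)=\sum_up_{s,a}(u)\max\{0,\,2-|z(u)-z(v)|\}.$$

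These quantities are continuous in the numbers $\xi$. Replace each $\xi$ by $\xi+2^{-a}-c_{s,a}(v)$, truncated to $[0,1]$, where $s$, $a$ and $v$ are its source, level and vertex. By Brouwer's theorem this map has a fixed point, which we use from now on. At this point,
$$\xi>0\ \Rightarrow\ c_{s,a}(v)\le2^{-a},\qquad\xi<1\ \Rightarrow\ c_{s,a}(v)\ge2^{-a}.$$

*Cells.* A *cell* consists of all vertices with a given value of $\lfloor z\rfloor$. There are at most $6N$ cells. They have three properties.

1. A cell with two or more vertices has $\theta$-mass below 2, because this mass is at most twice the difference of its extreme values of $z$. In particular, no cell contains two sources.

2. Every cell $U$ has $p_{s,a}(U)\le2^{-a}$. If a non-final stop can occur at some $v\in U$, then $p_{s,a}(U)\le c_{s,a}(v)\le2^{-a}$. Otherwise $p_{s,a}(U)\le1/F\le2^{-a}$.

3. Given $s$, the tail of level $a$ lies in one of at most $20\cdot2^a$ cells. Indeed, it is $s$ or it was passed over at some level $a'\le a$, in which case $c_{s,a'}\ge2^{-a'}$ there. Now $c_{s,a'}(v)$ is at most twice the $p_{s,a'}$-mass of the five cells centered at $v$. So at most $10\cdot2^{a'}$ cells contain such a vertex.

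**a)** Let $\nu$ be the sum of the laws of the tails over all $s$ and all $a\le L$. Each source follows its path up to the tail of a uniform level $a\le L$.

**b)** For all $s$ and all $a\le L$, take the random subpath from the tail of level $a$ to the head of level $a+h$. These subpaths have total mass $N$, and their starts have measure $\nu$. Let $M(U,W)$ be the mass of those that go from cell $U$ to cell $W$.

Delete the subpaths for which $M(U,W)>2^{-h/2}\nu(U)$. Each $U$ has at most $2^{h/2}$ such partners $W$. By properties 2 and 3, given $s$ and $a$ we delete a mass of at most
$$20\cdot2^a\cdot2^{h/2}\cdot2^{-a-h}=20\cdot2^{-h/2}.$$

If $\nu(U)\ge2^{h/4}$, then $U$ is a single vertex $u$, by property 1. We put $q_h(u,u)=\nu(u)$, which needs no edge, and set aside the subpaths that start there.

Among the others, delete those that end in a cell whose remaining incoming mass is below $2^{-h/4}$. This costs at most $6\cdot2^{-h/4}N$. Let $M$ now denote the remaining masses, and put $M(W)=\sum_UM(U,W)$. For $u\in U$ and $u'\in U'$, where these cells were not set aside, define
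$$q_h(u,u')=\frac{\nu(u)\nu(u')}{\nu(U)\nu(U')}\sum_W\frac{M(U,W)M(U',W)}{M(W)},$$
omitting terms with a zero denominator. The total and the row and column sums are as claimed. The entry bound follows from $M(U',W)/M(W)\le2^{-h/4}\nu(U')$.

To route $q_h$, go forward along a subpath into $W$ and backward along another one. Use local moves inside $U$, $W$ and $U'$. By property 1, the local moves have load $O(1)$.

It remains to bound the load of the subpaths. Those with $\tau_a=\tau_{a+h}$ have at most one edge, and their mass on an edge from $U$ to $W$ is at most $M(U,W)\le1$. Any other subpath contains the $i$-th edge of its path only if $\tau_a<i\le\tau_{a+h}$ or $\tau_a\le i<\tau_{a+h}$. This holds for at most $2h$ values of $a$. So the load is $O(h)$.

□

Combining a) with the source demand, we see that two further demands have load $O(1)$:
$$\nu(v)/N\ \text{ from each source to each }v,\qquad F\nu(u)\nu(v)/N^2\ \text{ from each }u\text{ to each }v.\tag{4}$$

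## 6 Results on General Networks

**Theorem 6.1** *There is a constant $C$ with the following property. Let $G$ be a simple network with $n\ge4$ vertices, let $D$ be a gravity demand, and let $0<\varepsilon\le1/2$. Then $G$ has a connected spanning subgraph $H$ with at most $n-1+\varepsilon r$ edges such that*

$$\mathrm{load}_H(D)\le C\,(\log\log n)^5\,\frac{\log(1/\varepsilon)}{\varepsilon}\,\mathrm{load}_G(D).$$

The main work is the case of the source demand.

**Proposition 6.2** *In the setting of Section 5, let $m$ be large and $1/m\le\varepsilon\le1/2$. There is a subgraph $H\supseteq T$ with $O(\omega\varepsilon m)$ further edges in which the source demand has load*
$$O\Big(\frac{\omega^4}\varepsilon\Big(1+\frac{\log(1/\varepsilon)}{\log\omega}\Big)\Big).$$

### 6.1 Doubling the Entropy

We spread the traffic, send it along one sampled walk, and spread it again. This almost doubles its entropy, so $\omega$ rounds suffice. The operation is modeled on the zig-zag product (Reingold, Vadhan, & Wigderson, 2002) and on derandomized squaring (Rozenman & Vadhan, 2005).

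**Parameters.** Let $d$ be the least power of two above $(120\omega)^2$, and put $\kappa=\log(2d)$. Choose $g$ within a factor 2 of $C_1(d/\varepsilon)\log(d/\varepsilon)$, where $C_1$ is a large constant. It suffices to obtain a load $O(\Phi)$, where
$$\Phi=\omega^2g/\kappa.$$

If $L<C_2\log(d/\varepsilon)$, for a constant $C_2$ large in terms of $C_1$, then Lemma 2.3 already gives this load. So assume the opposite, and adjust $g$ so that $N/g$ is a power of two. Put
$$h_i=30\cdot2^i\kappa+\lceil4\log g\rceil,$$
and let $I$ be the largest integer with $h_I\le L$. Then $1\le I\le\omega$ and $2^I\kappa=\Theta(L)$.

**Groups.** Lay out $\nu$ on $[0,N)$ in the order of the tour, giving each vertex $v$ an interval of length $\nu(v)$. For $0\le i\le I$, cut $[0,N)$ into $n_i=N/(2^ig)$ equal *groups of level $i$*. The groups of level 0 are the *atoms*. A group is represented by the vertex at its left end. Note that $F/n_I=\Theta(g/\kappa)$.

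**Lemma 6.3** *There are a subgraph $H_1\supseteq T$ with $O(\omega\varepsilon m)$ further edges and a nonnegative matrix $B$, indexed by the groups of level $I$, such that:*

> *a) $B$ has row and column sums at most 1, total at least $n_I/20$, and entries at most $2^{-2^I\kappa/16}$;*
>
> *b) the demand $(F/n_I)B$ has load $O(\Phi)$ in $H_1$.*

**Proof**

We build symmetric doubly stochastic matrices on the atoms, with
$$S_0=\mathrm{Id},\qquad S_{i+1}=S_i\Pi_iS_i.$$
Each row of $\Pi_i$ will have at most $2d\cdot2^i$ nonzero entries. Let $\sigma_i$ be the largest number of nonzero entries in a row of $S_i$. Then $\log\sigma_{i+1}\le2\log\sigma_i+\kappa+i$, so
$$\log(2d\sigma_i)\le2^i(\kappa+1).\tag{5}$$

*Sampling at level $i$.* For a group $A$ of level $i$, let $\mathcal N(A)$ be the set of groups $A'$ of that level such that the support of some row of $S_i$ meets both $A$ and $A'$. Then $A\in\mathcal N(A)$ and $|\mathcal N(A)|\le R:=2^i\sigma_i^2$.

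Perform $dn_i$ independent trials. Each picks a walk of the routing of $q_{h_i}$ with probability equal to its flow divided by $N$. It assigns to each end a uniform point in the interval of that vertex, and so defines an *arc* between two groups. Each edge is traversed $O(dh_i/(2^ig))\le\varepsilon$ times in expectation, so Lemma 4.1 applies. The expected number of arcs from one given group to another is at most $p:=d2^ig2^{-h_i/4}$. By (5) and the choice of $h_i$, we have $3pR^2\le d^{-1/2}$.

We lose trials in four ways, with the following expected fractions.

- A trial produces nothing: at most $26\cdot2^{-h_i/4}\le d^{-1/2}$.
- Lemma 4.1 discards its walk: at most $1/\log m\le d^{-1/2}$.
- We delete an arc $(A,A')$ if $\mathcal N(A)$ and $\mathcal N(A')$ intersect or are joined by another arc: at most $3pR^2\le d^{-1/2}$.
- We delete arcs until all in-degrees and out-degrees are at most $d$: at most $2d^{-1/2}$, since these degrees had mean and variance at most $d$.

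By Markov's inequality, some outcome loses a fraction at most $15d^{-1/2}\le1/(8\omega)$ and adds $O(\varepsilon m)$ edges to $T$. Fix this outcome, and put these edges in $H_1$.

Give each group $2d$ *slots*, one for each incident arc and the others *idle*. A step of $\Pi_i$ picks a uniform slot of the current group. It moves to a uniform atom of the group at the other end of the arc, or of the same group if the slot is idle.

*Entropy.* Write $\mathrm{Ent}$ for Shannon entropy, and let $\eta_i$ be the average entropy of a row of $S_i$. Start at a uniform atom $X$. Apply $S_i$, then $\Pi_i$ using a slot $J$, then $S_i$ again, and call the final atom $Z$. Since $Z$ depends on $X$ only through $J$,
$$\eta_{i+1}=\mathrm{Ent}(J\mid X)+\mathrm{Ent}(Z\mid J)-\mathrm{Ent}(J\mid X,Z).$$
A group has $2^i$ atoms, so the first term is at least $\eta_i-i+\kappa$. Conditioning also on the atom reached by $\Pi_i$ shows that the second term is at least $\eta_i$.

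Suppose that $J$ leads along an arc from $A$ to $A'$. Any other slot compatible with $(X,Z)$ leads from $\mathcal N(A)$ to $\mathcal N(A')$. These two sets are disjoint and no other arc joins them, so there is no such slot. If $J$ is idle, which has probability at most $1/(8\omega)$, at most $2d\sigma_i$ slots are compatible. By (5),
$$\eta_{i+1}\ge2\eta_i+\kappa-i-\frac{2^i(\kappa+1)}{8\omega}.$$
Dividing by $2^{i+1}$ and summing gives
$$\eta_I/2^I\ge\kappa/2-1-(\kappa+1)/16\ge\kappa/4.$$

**a)** Call an entry of $S_I$ *light* if it is at most $2^{-2^I\kappa/8}$. A row with mass $x$ on light entries has entropy at most $2^I\kappa/8+x\log\sigma_I+1$. By (5), the average of $x$ is at least $1/20$. Let $B(A,A')$ be $2^{-I}$ times the sum of the light entries between $A$ and $A'$. Its entries are at most $2^{I-2^I\kappa/8}\le2^{-2^I\kappa/16}$.

**b)** Put $F$ units uniformly on the atoms and apply the factors of $S_I$ in turn. The distribution stays uniform. The factor $\Pi_i$ occurs $2^{I-1-i}$ times. In total, each group of level $i$ therefore sends and receives $F/(2n_I)=O(g/\kappa)$ units through $\Pi_i$, and each arc carries $O(g/(\kappa d))$ units.

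Local moves and Lemma 4.1 route level $i$ with load $O((1+\omega^3/d)g/\kappa)=O(\omega g/\kappa)$. The sum over all levels is $O(\Phi)$. Keep only the traffic of the light entries, and add local moves to the representatives of the groups of level $I$.

□

### 6.2 Proof of Proposition 6.2

Write $k=n_I$ and let $\beta\le1/2$ be the largest entry of $B$. Since $\beta\le2^{-\Omega(L)}$ and $k\le2^{O(L)}$, there is an absolute constant $t$ with $\beta^t\le1/k$.

*Reaching a constant fraction of the pairs.* Let $P_1,\dots,P_{t-1}$ be independent uniform permutation matrices, and put
$$W=BP_1B\cdots P_{t-1}B.$$
The total of $W$ is always at most $k$, and its expectation is at least $20^{-t}k$.

Let $\|\cdot\|$ be the Frobenius norm. Let $A$ be a nonnegative matrix with row and column sums at most 1, and let $P$ be the matrix of a uniform permutation $\pi$. Separating the terms with $x=x'$ gives
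$$\mathbb E\|APB\|^2=\sum_{x,x'}(A^{\mathsf T}A)_{xx'}\,\mathbb E(BB^{\mathsf T})_{\pi x,\pi x'}\le\beta\|A\|^2+2.$$
Hence $\mathbb E\|W\|^2\le\beta^tk+4\le5$. We can thus fix the permutations so that $W$ has total $\Omega(k)$ and $\|W\|^2=O(1)$.

For each fixed permutation $\pi$, perform one trial per group $A$. It walks from a uniform point of $A$ to a uniform point of $[0,N)$, and then to a uniform point of $\pi(A)$, as in (Valiant & Brebner, 1981). Both parts follow the second routing in (4). Each edge is traversed $O(k/F)=O(\kappa/g)\le\varepsilon$ times in expectation.

By Lemma 4.1 and Markov's inequality, $O(\varepsilon m)$ further edges serve all but $O(k/\log m)$ pairs of the permutation with load $O(\omega^3)$. Replace the discarded entries of the matrices $P_i$ by zero. This lowers the total of $W$ by $o(k)$ and does not increase $\|W\|$.

Let $H$ be the union of $H_0$, $H_1$ and these edges. The demand $(F/k)W$ has load $O(\Phi+\omega^3g/\kappa)$ in $H$ if each pair of each permutation uses a single trial. To remove the second term, repeat the preceding sampling $\lceil\omega\rceil$ times for each permutation, and split the traffic equally among the repetitions. Use one application of Lemma 4.1 for all the repetitions of a permutation. This is possible because $O(\omega\kappa/g)\le\varepsilon$. Each entry of $P_i$ is then replaced by the fraction of its trials that remain, and the total of $W$ again drops by $o(k)$. Each trial carries $O(g/(\kappa\omega))$ units, so $(F/k)W$ has load $O(\Phi)$ in $H$.

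*Reaching all pairs.* We finish with the large-ball argument of Leighton and Rao (1999). Give the edges of $H$ lengths of sum 1. By (K1),
$$\sum W(A,A')\,\mathrm{dist}(A,A')=O(\Phi k/F).$$
So half of the total of $W$ lies on pairs at distance at most $\rho=O(\Phi/F)$. By the Cauchy–Schwarz inequality, there are $\Omega(k^2)$ such pairs. Hence some vertex $o$ is within distance $\rho$ of the representatives of $\Omega(k)$ groups.

Put $f=\mathrm{dist}(o,\cdot)$. By (1), $\sum_{uv\in E(G)}|f(u)-f(v)|=O(1/\varepsilon)$. Let $s$ be a uniform source. Independently pick a uniform point of $[0,N)$, with vertex $v$, and let $v'$ represent its group of level $I$. The first routing in (4) and the local moves give
$$\mathbb E|f(s)-f(v)|=O\Big(\frac1{\varepsilon F}\Big),\qquad\mathbb E|f(v)-f(v')|\le\frac2k.$$
Both bounds are $O(\Phi/F)$. The event $f(v')\le\rho$ has probability $\Omega(1)$ and is independent of $s$. Therefore $\mathbb Ef(s)=O(\Phi/F)$, and
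$$\frac1F\sum_{s,s'}\mathrm{dist}(s,s')\le2F\,\mathbb Ef(s)=O(\Phi).$$
By (K1), the source demand has load $O(\Phi)$ in $H$.

□

### 6.3 Proof of Theorem 6.1

Scale $\mu$ so that $\mathrm{load}_G(D)=1$. Any spanning tree has load at most $1+r$, as we can reroute the flow of each missing edge. So we may assume that $r\ge C'\varepsilon^{-1}\log\log n$ for a large constant $C'$.

*Reduction to $m\le3r$.* Repeatedly contract the edge at a vertex of degree 1. Then contract all but one edge of each maximal path whose inner vertices have degree 2. The resulting graph has between $r$ and $3r$ edges. Adding the weights of merged vertices gives a gravity demand of load at most 1 in it.

A subgraph of the contracted graph, with its routing, lifts to $G$ when we add back the contracted edges. Route on simple paths. A contracted edge $e$ is either a bridge, with flow at most 1, or forms a cut with an uncontracted edge $e'$. In the second case, a path that uses $e$ but not $e'$ has its ends separated by this cut. So the flow on $e$ exceeds the flow on $e'$ by at most 2. It thus suffices to treat the contracted graph.

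*A dominant vertex.* Suppose that $\mu(o)\ge\mu(V)/2$ for some $o$. Take $H_0$ from Lemma 2.3, with a small constant multiple of $\varepsilon$. For lengths of sum 1 on $H_0$ and $f=\mathrm{dist}(o,\cdot)$, inequality (1) gives
$$\sum D_{uv}\,\mathrm{dist}(u,v)\le2\sum_u\mu(u)f(u)\le4\sum D_{uv}|f(u)-f(v)|=O(1/\varepsilon).$$
We conclude by (K1).

*Sources.* Otherwise, the demand with exactly one end at $v$ is at least $\mu(v)$. So $\mu(v)\le\deg(v)$ and $\mu(V)\le2m$. If $\mu(V)\le1$, a spanning tree suffices. If not, cut $\mu$ along the tour into $F=\lceil\mu(V)\rceil$ equal parts. For each part, attach a new leaf to one of its vertices. These leaves are the sources, and they at most triple $m$.

By local moves, the source demand has load $O(1)$. Conversely, if the source demand has load $x$ in a subgraph containing $T$, then $D$ has load $x+O(1)$ there. Apply Proposition 6.2 with the parameter $\varepsilon/(C''\omega)$, where $C''$ is a large constant and $C'$ is large in terms of $C''$. It uses at most $\varepsilon r$ edges outside $T$ and gives the load $O(\omega^5\varepsilon^{-1}\log\varepsilon^{-1})$. Finally, $\omega=O(\log\log n)$.

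□

**Corollary 6.4** *Fix $\gamma\in(0,1)$. Consider the smallest overprovisioning factor that allows every simple network with at most $n$ vertices to switch off at least $\gamma r$ links under all-to-all traffic. It lies between $\Omega_\gamma(\log\log n/\log\log\log n)$ and $O_\gamma((\log\log n)^5)$.*

**Proof**

Apply Theorem 3.1 with $\gamma/2$, and Theorem 6.1 with $\varepsilon=\min\{1/2,1-\gamma\}$.

□

## 7 Conclusion and Perspectives

For undirected networks with equal capacities and splittable routing, the worst-case cost of switching off a fixed fraction of the redundant links depends on the traffic.

- For *arbitrary demands*, the overprovisioning factor is $\Theta(\log n)$.

- For *all-to-all and gravity demands*, it is $(\log\log n)^{\Theta(1)}$. A constant factor, as observed on backbone topologies, does not suffice on all topologies.

- The subgraph of Theorem 6.1 tolerates *changes of the traffic matrix*. By routing through a random intermediate vertex, it serves every demand in which each $v$ sends and receives at most $\mu(v)$, with at most twice the load.

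Several questions remain. The exponent of $\log\log n$ lies between 1 and 5, and we do not know whether the factor $\log(1/\varepsilon)$ is needed. Lemma 5.1 uses a fixed point, so we have no polynomial-time construction. The networks of Section 3 are very large and have large degrees, and it would be interesting to find examples of bounded degree.

## References

Abts, D., Marty, M., Wells, P., Klausler, P., & Liu, H. (2010). Energy proportional datacenter networks. *ISCA*.

Andrews, M., Antonakopoulos, S., & Zhang, L. (2010). Minimum-cost network design with (dis)economies of scale. *FOCS*.

Andrews, M., Chuzhoy, J., Guruswami, V., Khanna, S., Talwar, K., & Zhang, L. (2010). Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30.

Aumann, Y., & Rabani, Y. (1998). An O(log k) approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27.

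Bansal, N., Jambulapati, A., & Saranurak, T. (2026). Expander decomposition with almost optimal overhead. arXiv:2602.15015.

Batson, J., Spielman, D., & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

Chimani, M., & Ilsen, M. (2025). Traffic-oblivious multi-commodity flow network design. arXiv:2504.16744.

Chuzhoy, J. (2012). On vertex sparsifiers with Steiner nodes. *STOC*.

Erdős, P., & Tetali, P. (1990). Representations of integers as the sum of k terms. *Random Structures & Algorithms*, 1.

Giroire, F., Mazauric, D., & Moulierac, J. (2014). Energy efficient routing by switching-off network interfaces. arXiv:1410.1076.

Giroire, F., Pérennes, S., & Tahiri, I. (2015a). Grid spanners with low forwarding index for energy efficient networks. *INOC*.

Giroire, F., Pérennes, S., & Tahiri, I. (2015b). Graphs with optimal forwarding indices: What is the best throughput you can get with a given number of edges? Report hal-01172725.

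Harrelson, C., Hildrum, K., & Rao, S. (2003). A polynomial-time tree decomposition to minimize congestion. *SPAA*.

Hesse, W. (2003). Directed graphs requiring large numbers of shortcuts. *SODA*.

Kelner, J., Lee, Y. T., Orecchia, L., & Sidford, A. (2014). An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. *SODA*.

Krishnaswamy, R., Nagarajan, V., Pruhs, K., & Stein, C. (2014). Cluster before you hallucinate: Approximating node-capacitated network design and energy efficient routing. *STOC*.

Leighton, T., & Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46.

Linial, N., London, E., & Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15.

Räcke, H. (2002). Minimizing congestion in general networks. *FOCS*.

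Raghavan, P., & Thompson, C. (1987). Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7.

Reingold, O., Vadhan, S., & Wigderson, A. (2002). Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Annals of Mathematics*, 155.

Rozenman, E., & Vadhan, S. (2005). Derandomized squaring of graphs. *RANDOM*.

Valiant, L., & Brebner, G. (1981). Universal schemes for parallel communication. *STOC*.
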